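\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\A}{\mathbf{A}}
\newcommand{\SC}{\mathcal{C}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\DK}{\widehat{\mathsf{K}}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\LEL}{\mathbf{LEL}}
\newcommand{\sh}{\mathfrak{s}}
\newcommand{\psm}{\mathfrak{pm}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\lr}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Simplicial Complexes of Prescribed Shape and\\ Term-Modal Logic with Assignment Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yang gave a strongly complete axiomatization of term-modal logic with assignment operators over all, possibly impure, simplicial models. We extend this theorem to geometrically constrained models, for a fixed finite set of $n\ge2$ agents. A \emph{shape} says which sets of agents may be alive, bounds the number of facets through faces with $n-1$ vertices, and requires smaller faces of chosen colors to have connected links. For shapes without link conditions we give a strongly complete axiomatization. For every shape we give a weakly complete axiomatization of its finite models, using a discharging axiom, and decide finite satisfiability in exponential time. This covers closed normal pseudomanifolds of dimension $n-1$. With three agents, we axiomatize the logics of closed connected surfaces and of the plane. In contrast, given infinitely many predicates, the logic of the $d$-manifolds is not recursively axiomatizable for $3\le d<n$. Neither is the logic of any single compact polyhedron of dimension $2\le d<n$.
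\end{abstract}

\section{Introduction}\label{sec.intro}
A distributed system can be described by a \emph{simplicial complex} whose vertices are local states and whose facets are global states \cite{HKR}. Such complexes are also models of epistemic logic \cite{GLR}, and \emph{impure} ones allow some agents to be dead. Yang \cite{Yang} designed a term-modal language for impure complexes, in which assignment operators check that an agent is alive before anything is said about that agent. The main theorem of \cite{Yang} is that a system $\LEL^{[:=]}$, here written $\LEL$, is sound and strongly complete for local epistemic models, and hence for the class of all simplicial models.

The complexes studied in distributed computing are far from arbitrary. An immediate snapshot protocol with binary inputs, for instance, produces a triangulated sphere. Impossibility proofs use the facts that such a complex is finite, that its links are connected, and that each face of codimension one lies in at most two facets \cite{HKR}. These properties change the logic. Consider the following infinite path, whose vertices belong alternately to two agents:
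\[
\cdots\;\text{---}\;\overset{\neg p}{0}\;\text{---}\;\overset{\neg p}{1}\;\text{---}\;\overset{\neg p}{2}\;\text{---}\;\overset{p}{0}\;\text{---}\;\overset{p}{1}\;\text{---}\;\overset{p}{2}\;\text{---}\;\cdots
\]
It satisfies three conditions, all expressible in Yang's language:
\begin{itemize}
\item[(i)] each vertex shows exactly one value $k\in\mathbb Z_3$, and has neighbors showing $k-1$ and $k+1$;
\item[(ii)] if a vertex shows $k$ and has $p$, then all its neighbors showing $k+1$ have $p$;
\item[(iii)] some edge has $p$ at exactly one end.
\end{itemize}
They also hold in a finite graph, namely two hexagons joined by a suitable edge. But they hold in no finite graph of maximum degree two: by (i) its components would be cycles, and by (ii) $p$ would be constant on each of them.

Existing completeness theorems do not address constraints of this kind. Besides \cite{Yang}, the closest work is that of Goubault, Kniazev, Ledent and Rajsbaum \cite{GKLR1,GKLR2}. They axiomatize distributed knowledge on classes defined by conditions such as purity, properness, and the choice of the faces that count as worlds. A three-valued logic of impure complexes is axiomatized in \cite{RDK}. Common distributed knowledge, which describes connectivity through faces of higher dimension, is studied in \cite{DGLR,BS}. We know of no earlier completeness theorem for the epistemic logic of pseudomanifolds or surfaces.

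In this paper we prove completeness for classes of possibly impure complexes given by what we call a \emph{shape}. Yang's theorem, which we use in our proofs, is the case of the trivial shape. For shapes without link conditions, strong completeness persists. Our main result is a weakly complete axiomatization of the \emph{finite} models of \emph{every} shape. It shows that a single counting principle accounts for all effects of finiteness like the one above. We then determine how far such results extend. In particular, with $d+1$ agents and infinitely many predicates, the logic of closed connected $d$-manifolds is recursively axiomatizable exactly when $d\le2$.

The completeness proof in \cite{Yang} unravels a canonical model into an infinite tree, so finite models need a different construction. Ours draws on several known ideas. Counting types by linear inequalities is standard in finite model reasoning for description logics \cite{Cal,LST}, and type elimination goes back to Pratt \cite{Pra}. Our counting axiom takes its name from the discharging method of graph theory. It is a relative of Scott's cancellation conditions \cite{Sco} and of the cycle rules for database dependencies \cite{CKV}. To connect all the required links at once, we combine graph coverings with edge switches like those used for Euler tours \cite{Kot}. To obtain a genuine simplicial complex, we apply a theorem of Auinger, Bitterlich and Otto \cite{ABO}. The negative results follow Markov's idea of carrying undecidability from groups to topology \cite{Mar}.

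Section \ref{sec.language} recalls the language and defines shapes. Section \ref{sec.axiom} presents the systems, with their completeness and decidability. Section \ref{sec.manifold} treats manifolds and polyhedra, and Section \ref{sec.con} concludes. The longer proofs are in Appendix \ref{sec.appendix}.

\section{Language, Semantics and Shapes}\label{sec.language}
Fix a finite set $\A$ of $n\ge2$ agents, and countably infinite sets $\mathbf X$ of variables and $\mathbf P$ of unary predicates. We write $\bar a$ for $\A\setminus\{a\}$. The first two definitions are from \cite{Yang}.

\begin{definition}[Language]
Formulas are given by
\[
\phi::=p_x\mid\top\mid\neg\phi\mid(\phi\wedge\phi)\mid[x:=a]\phi\mid\K_X\alpha ,
\]
where $p\in\mathbf P$, $x\in\mathbf X$, $a\in\A$, the set $X\subseteq\mathbf X$ is finite, and $\alpha$ is a \emph{sentence}, i.e.\ has no free variables. The operator $[x:=a]$ binds $x$, and $FV(\K_X\alpha)=X$. The dual operators are $\lr{x:=a}$ and $\DK_X$.
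\end{definition}

\begin{definition}[Simplicial Semantics]
A \emph{(simplicial) model} $\SC$ is a non-empty simplicial complex with a coloring $\chi$ of its vertices by agents, injective on each face, and a set $\ell(p)$ of vertices for each $p\in\mathbf P$. Its \emph{facets} are its maximal faces. An assignment $\sigma:\mathbf X\to\A$ is \emph{admissible} for a facet $F$ and a formula $\phi$ if $\sigma[FV(\phi)]\subseteq\chi[F]$. For admissible assignments, the non-Boolean clauses are:
\begin{center}
\begin{tabular}{lcl}
$F,\sigma\Vdash p_x$ & iff & $\sigma(x)\in\chi[F\cap\ell(p)]$;\\
$F,\sigma\Vdash[x:=a]\phi$ & iff & $a\notin\chi[F]$ or $F,\sigma[x\mapsto a]\Vdash\phi$;\\
$F,\sigma\Vdash\K_X\alpha$ & iff & $G,\sigma\Vdash\alpha$ for all facets $G$ with $\sigma[X]\subseteq\chi[F\cap G]$.
\end{tabular}
\end{center}
The \emph{logic} of a class of models consists of the formulas true at all their facets under all admissible assignments.
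\end{definition}

The \emph{color} of a face $S$ is $\chi[S]$. It is convenient to count $\emptyset$ as a face of color $\emptyset$. For $B\subseteq\chi[F]$, let $F_B$ be the face of $F$ of color $B$. Strings $\vec x$ of variables are always without repetitions. For $B=\{\vec b\}\subseteq\A$ we abbreviate
\[
\E_a=\lr{x:=a}\top,\quad \E_B=\bigwedge_{b\in B}\E_b,\quad p_a=\lr{x:=a}p_x,\quad \K_B\alpha=[\vec x:=\vec b]\K_{\vec x}\alpha,\quad \DK_B\alpha=\neg\K_B\neg\alpha .
\]
Thus $F\Vdash\K_B\alpha$ iff $\alpha$ holds at all facets $G$ with $B\subseteq\chi[F\cap G]$. A sentence is \emph{basic} if it is built from $\top$, $\E_a$ and $p_a$ by $\neg$, $\wedge$ and the $\K_B$. The following is a semantic version of Yang's normal form.

\begin{lemma}\label{lem.basic}
Every sentence can be translated, in polynomial time, into an equivalent basic sentence with linearly many subformulas.
\end{lemma}
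\begin{proof}
Read the sentence from the outside in, recording the agent $\sigma(x)$ last assigned to each variable $x$. Replace $[x:=a]\phi$ by $\E_a\to\phi$, replace $p_x$ by $p_{\sigma(x)}$, and replace $\K_X$ by $\K_{\sigma[X]}$. Equivalence follows by induction.
\end{proof}

Open formulas reduce to sentences as well. If $\vec x$ lists $FV(\phi)$ and $\sigma$ is admissible, then $F,\sigma\Vdash\phi$ iff $F\Vdash\lr{\vec x:=\sigma(\vec x)}\phi$.

The \emph{link} of a face $S$ is the complex of faces $S'$ disjoint from $S$ such that $S\cup S'$ is a face. The link of $\emptyset$ is the whole complex, and an empty link counts as connected. So the link of $S$ is connected iff any two facets containing $S$ are joined by a chain of facets containing $S$ in which consecutive members share a vertex outside $S$.

\begin{definition}[Shape]
A \emph{shape} is a triple $\sh=(\mathbf D,t,\mathbf N)$, where $\mathbf D$ is a non-empty family of non-empty subsets of $\A$, $t:\A\to\{2,3,\dots\}\cup\{\infty\}$, and $\mathbf N$ is a family of subsets of $\A$ of size at most $n-2$. An agent $a$ is \emph{bounded} if $t(a)<\infty$. A model \emph{has shape} $\sh$ if
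\begin{itemize}
\item the color of every facet belongs to $\mathbf D$;
\item for every bounded $a$, each face of color $\bar a$ lies in at most $t(a)$ facets;
\item every face whose color belongs to $\mathbf N$ has a connected link.
\end{itemize}
It is \emph{exact} if moreover, for every bounded $a$, each non-maximal face of color $\bar a$ lies in exactly $t(a)$ facets.
\end{definition}

The \emph{trivial shape} allows all colors, bounds no agent and has $\mathbf N=\emptyset$. Every model has this shape. At the other extreme, the shape $\psm$ has $\mathbf D=\{\A\}$, has $t(a)=2$ for all $a$, and has all sets of size at most $n-2$ in $\mathbf N$. Its finite exact models are the chromatic \emph{closed normal pseudomanifolds} of dimension $n-1$. For $n=2$ these are circles. For $n=3$ they are closed connected surfaces, since the link of each vertex is then a cycle.

\section{Axiomatization and Decidability}\label{sec.axiom}
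Yang's system $\LEL$ has as axioms the propositional tautologies and the following schemes:
\begin{center}\small
\begin{tabular}{l|l}
$\K_X(\alpha\to\beta)\to(\K_X\alpha\to\K_X\beta)$ & $\bigwedge_{a\in\A}[x:=a]\phi\to\phi$\\
$\K_X\alpha\to\K_Y\alpha$ \ ($X\subseteq Y$) & $\K_X\alpha\to\alpha$\\
$[x:=a](\phi\to\psi)\to([x:=a]\phi\to[x:=a]\psi)$ & $[\vec x:=\vec a](\neg\K_{\vec x}\alpha\to\K_{\vec x}[\vec x:=\vec a]\neg\K_{\vec x}\alpha)$\\
$\lr{x:=a}\phi\to[x:=a]\phi$ & $[x:=a]\K_x\lr{x:=a}\top$\\
$\phi\to[x:=a]\phi$ \ ($x\notin FV(\phi)$) & $[x:=a](p_x\to\K_x[x:=a]p_x)$\\
$[y:=a]([x:=a]\phi\to\phi[y/x])$ \ ($y$ free for $x$) & $[\vec x:=\vec a](\nu\to\K_{\vec x}\nu)$,\\
$[x:=a][y:=b]\phi\to[y:=b][x:=a]\phi$ \ ($x\ne y$) & \quad where $\nu=\bigwedge_{b\notin\{\vec a\}}[x:=b]\bot$
\end{tabular}
\end{center}
Its rules are modus ponens, $\alpha\,/\,\K_\emptyset\alpha$ and $\phi\,/\,[x:=a]\phi$. They preserve validity in each single model.

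\begin{fact}[{\cite[Theorem 4.2 and Corollary 4.3]{Yang}}]\label{fact.yang}
$\LEL$ is sound for simplicial models. Every $\LEL$-consistent set of formulas is true at a facet of some simplicial model, under an assignment admissible for all its members.
\end{fact}

To state our counting principle, let $\pi=((a_1,\alpha_1),\dots,(a_m,\alpha_m))$ be a list, possibly with repetitions, in which the $a_i$ are bounded agents and the $\alpha_i$ are sentences. Write $\|\alpha\|_F\in\{0,1\}$ for the truth value of $\alpha$ at $F$. The \emph{charge} of $F$ is
\[
c_\pi(F)=\sum_{i=1}^m\Bigl(t(a_i)\cdot\|\alpha_i\|_F-\|\DK_{\bar a_i}\alpha_i\|_F\Bigr).
\]
It depends only on $2m$ truth values. So there are Boolean combinations $\mathsf{neg}_\pi$ and $\mathsf{pos}_\pi$ of the sentences $\alpha_i$ and $\DK_{\bar a_i}\alpha_i$ that express $c_\pi<0$ and $c_\pi>0$. The new axioms are as follows.

\begin{center}
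\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
\hline
$\mathtt{DOM}$ & $\bigvee_{D\in\mathbf D}\bigl(\E_D\wedge\bigwedge_{a\notin D}\neg\E_a\bigr)$ & \\
$\mathtt{BND}$ & $\bigwedge_{i=0}^{t(a)}\DK_{\bar a}\alpha_i\to\bigvee_{i<j}\DK_{\bar a}(\alpha_i\wedge\alpha_j)$ & ($a$ bounded)\\
$\mathtt{CON}$ & $\alpha\wedge\K_B\bigl(\alpha\to\bigwedge_{c\notin B}\K_{B\cup\{c\}}\alpha\bigr)\to\K_B\alpha$ & ($B\in\mathbf N$)\\
\hline
$\mathtt{DIS}_B$ & $\E_B\wedge\mathsf{neg}_\pi\to\DK_B\,\mathsf{pos}_\pi$ & (all $a_i\notin B$)\\
\hline
\end{tabular}
\end{center}
Here $\mathtt{BND}$ is the familiar axiom of bounded alternativity, and $\mathtt{CON}$ has the form of the induction axiom for common knowledge. We put
\[
\LEL_\sh=\LEL+\mathtt{DOM}+\mathtt{BND}+\mathtt{CON},\qquad \LEL_\sh^{\mathrm{fin}}=\LEL_\sh+\mathtt{DIS}_\emptyset .
\]

\begin{proposition}[Soundness]\label{prop.sound}
$\LEL_\sh$ is sound for models of shape $\sh$. In such a model, $\mathtt{DIS}_B$ is valid if every face of color $B$ lies in finitely many facets.
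\end{proposition}
\begin{proof}
$\mathtt{DOM}$ is immediate, and $\mathtt{BND}$ is the pigeonhole principle. The consequent of $\mathtt{CON}$ is vacuous at $F$ unless $B\subseteq\chi[F]$. In that case the antecedent propagates $\alpha$ along the chains that connect the facets containing $F_B$.

For $\mathtt{DIS}_B$, count among the facets containing $F_B$. Each one that satisfies $\DK_{\bar a_i}\alpha_i$ shares its face of color $\bar a_i$ with a facet satisfying $\alpha_i$. That facet also contains $F_B$, since $B\subseteq\bar a_i$. So at most $t(a_i)$ times as many of these facets satisfy $\DK_{\bar a_i}\alpha_i$ as satisfy $\alpha_i$. Their total charge is therefore non-negative, and if one has negative charge then another has positive charge.
\end{proof}

We can now state the main theorem. Its proof, and that of the next theorem, are in Appendix \ref{sec.appendix}.

\begin{theorem}[Completeness]\label{thm.comp}
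Let $\sh=(\mathbf D,t,\mathbf N)$ be any shape.
\begin{itemize}
\item[(i)] If $\mathbf N=\emptyset$, then $\LEL_\sh$ is sound and strongly complete for the models of shape $\sh$.
\item[(ii)] $\LEL_\sh^{\mathrm{fin}}$ is sound and weakly complete for the finite models of shape $\sh$, and also for the finite exact models of shape $\sh$.
\end{itemize}
\end{theorem}

\begin{theorem}[Decidability]\label{thm.dec}
For fixed $\A$ and $\sh$, it is decidable in exponential time whether a sentence has a finite model of shape $\sh$.
\end{theorem}

For the trivial shape, Theorem \ref{thm.comp}(i) is Fact \ref{fact.yang}. If no agent is bounded, then $\mathtt{DIS}_\emptyset$ is a tautology. In that case $\LEL_\sh$ is weakly complete for all models of shape $\sh$ and has the finite model property, whatever $\mathbf N$ is. In general, $\mathtt{DIS}_\emptyset$ cannot be dropped. For $n=2$, the example in Section \ref{sec.intro} is consistent with $\LEL_\psm$ but has no finite model of shape $\psm$.

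\section{Manifolds and Polyhedra}\label{sec.manifold}
The \emph{logic of a class of spaces} is the logic of the models whose geometric realization is homeomorphic to a member of the class. A \emph{polyhedron} is the realization of a non-empty complex. Manifolds are topological and have no boundary. Theorems \ref{thm.comp} and \ref{thm.dec} immediately give the following.

\begin{corollary}\label{cor.pm}
$\LEL_\psm^{\mathrm{fin}}$ is the logic of the closed normal pseudomanifolds of dimension $n-1$, and it is decidable. For $n=2$ it is the logic of the circle, and for $n=3$ it is the logic of the closed connected surfaces.
\end{corollary}

On a non-compact surface, we can still discharge around each vertex. This gives a logic that is complete for one fixed space, in the manner of the McKinsey--Tarski theorem \cite{MT}. The proofs of the theorems and the proposition below are in Appendix \ref{sec.appendix}.

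\begin{theorem}\label{thm.plane}
Let $n=3$. The system $\LEL_\psm+\{\mathtt{DIS}_{\{a\}}\mid a\in\A\}$ is the logic of $\mathbb R^2$, and also the logic of all connected surfaces. It is decidable.
\end{theorem}

There is no such theorem for the $2$-sphere, or for $\mathbb R^3$ with four agents. The reason is that on finite complexes the language can detect the fundamental group.

\begin{theorem}\label{thm.neg}
Let $d<n$.
\begin{itemize}
\item[(i)] The logic of a compact polyhedron of dimension $d$, pure or not, is decidable if $d\le1$, and is not recursively enumerable if $d\ge2$.
\item[(ii)] If $d\ge3$, then no non-empty class of triangulable $d$-manifolds has a recursively enumerable logic.
\end{itemize}
\end{theorem}

Together with Corollary \ref{cor.pm}, this settles the case of closed manifolds.

\begin{corollary}
Let $n=d+1$. The logic of the closed connected $d$-manifolds is recursively axiomatizable iff $d\le2$.
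\end{corollary}

One might try to enlarge the notion of shape, by asking for simply connected links or by bounding the number of facets through smaller faces. Theorem \ref{thm.comp}(ii) extends in neither of these ways.

\begin{proposition}\label{prop.limit}
Let $n=3$. Neither of the following classes has a recursively enumerable logic: (i) the finite simply connected models; (ii) the finite models in which each vertex lies in at most six facets.
\end{proposition}

\section{Conclusion}\label{sec.con}
We extended Yang's strong completeness theorem to all shapes without link conditions, and proved weak completeness and decidability for the finite models of all shapes. For closed connected $d$-manifolds with $d+1$ agents, and for single compact polyhedra, we found the exact dimension at which axiomatizability is lost.

Several questions remain. For shapes that combine bounds with link conditions, we have not axiomatized the infinite models, apart from surfaces. In particular, we do not know whether the schemes $\mathtt{DIS}_{\{a\}}$ suffice for locally finite models of every shape. We also do not know whether lists $\pi$ of bounded length suffice in $\mathtt{DIS}_\emptyset$. Finally, Theorem \ref{thm.neg} concerns all chromatic triangulations of a space. It leaves open the logic of the particular triangulations produced by iterated immediate snapshots.

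\appendix
\section{Appendix}\label{sec.appendix}

\subsection{Proof of Theorem \ref{thm.comp}(i)}
Soundness is Proposition \ref{prop.sound}. All our completeness proofs start from the following observation.

\begin{lemma}\label{lem.start}
Let $\Lambda$ be a set of sentences, and let $\Phi$ be a set of formulas consistent in $\LEL+\Lambda$. Then $\Phi$ is satisfied in a model in which $\Lambda$ holds at every facet.
\end{lemma}
\begin{proof}
The sentences $\K_\emptyset\alpha$ with $\alpha\in\Lambda$ are theorems of $\LEL+\Lambda$. Adding them to $\Phi$ therefore gives an $\LEL$-consistent set, and Fact \ref{fact.yang} applies.
\end{proof}

The model obtained in this way need not have the required shape, so we must rebuild it.

\begin{proof}[Proof of Theorem \ref{thm.comp}(i)]
Let $\Phi$ be $\LEL_\sh$-consistent. Take $\SC,F_0,\sigma\Vdash\Phi$ with $\mathtt{DOM}$ and $\mathtt{BND}$ true throughout $\SC$. We build an increasing sequence of finite models with a simplicial map $h$ to $\SC$ that preserves colors and predicates and sends facets to facets. The first model is a copy of $F_0$.

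A \emph{defect} is a triple $(F,B,\alpha)$ such that $h(F)\Vdash\DK_B\alpha$, but no current facet $G\supseteq F_B$ has $h(G)\Vdash\alpha$. To repair it, choose a facet $H\supseteq h(F_B)$ of $\SC$ with $H\Vdash\alpha$. Attach a copy $G$ of $H$ along $F_B$, with all its other vertices new. Since $H\ne h(F)$, the face $F_B$ is a proper subset of both $F$ and $G$. So $G$ is a new facet, and old facets remain maximal.

Distinct facets that share a face of color $\bar a$ always have images that disagree on some sentence. Indeed, if the new facet $G$ shares such a face with an old facet, then this face lies in $F_B$. It equals $F_B$ because $B\ne\A$, and so the two images disagree on $\alpha$.

The language is countable, so we can schedule the repairs so that the union $\SC'$ has no defects. Induction on basic sentences $\beta$ shows that $\SC',F\Vdash\beta$ iff $\SC,h(F)\Vdash\beta$. In the step for $\DK_B$, one direction holds because $h$ is simplicial and preserves colors, and the other because there are no defects. By Lemma \ref{lem.basic} and the remark after it, $\Phi$ holds under $\sigma$ at the copy of $F_0$.

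By $\mathtt{DOM}$, all facets of $\SC'$ have colors in $\mathbf D$. Suppose $t(a)+1$ facets shared a face of color $\bar a$. Their images would share such a face and would satisfy pairwise incompatible sentences, contrary to $\mathtt{BND}$. Hence $\SC'$ has shape $\sh$.
\end{proof}

\subsection{Proof of Theorem \ref{thm.comp}(ii)}
We first extract a finite set of local descriptions, with positive weights, from a model of the axioms. We then assemble these into a finite graph, and turn a covering of that graph into a simplicial model.

Fix a finite set $\Sigma$ of basic sentences that contains all $\E_a$ and is closed under basic subformulas. For $y\subseteq\Sigma$, put $\delta(y)=\{a\mid\E_a\in y\}$.

\begin{definition}[Types and Tiles]
A \emph{type} is a set $y\subseteq\Sigma$ that respects $\top,\neg,\wedge$ and satisfies the following:
\begin{itemize}
\item $\delta(y)\in\mathbf D$, and $p_a\in y$ only if $a\in\delta(y)$;
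\item if $\K_B\alpha\in\Sigma$ and $B\not\subseteq\delta(y)$, then $\K_B\alpha\in y$;
\item if $\K_B\alpha\in y$ and $B\subseteq\delta(y)$, then $\alpha\in y$.
\end{itemize}
It is \emph{full} if $\delta(y)=\A$. We write $y\equiv_Bz$ if $B\subseteq\delta(y)\cap\delta(z)$ and $y,z$ agree on all $p_b\in\Sigma$ with $b\in B$ and on all $\K_D\alpha\in\Sigma$ with $D\subseteq B$.

For bounded $a$, an \emph{$a$-pattern} is a non-empty set $Y$ of at most $t(a)$ full types, pairwise $\equiv_{\bar a}$-related, such that whenever its members omit some $\K_{\bar a}\alpha\in\Sigma$, one of them omits $\alpha$. A \emph{tile} consists of a type $y$ and, if $y$ is full, an $a$-pattern containing $y$ for each bounded $a$.
\end{definition}

Call a set $D\subsetneq\A$ \emph{free} if $D\notin\mathbf N$ and $D$ is not $\bar a$ for a bounded $a$. Let $U$ be a set of tiles, and let $T$ be the set of their types. Two types $y,z\in T$ are \emph{$D$-adjacent} if either
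\begin{itemize}
\item $D$ is free, $D\subsetneq\delta(y)$, $D\subsetneq\delta(z)$ and $y\equiv_Dz$; or
\item $D=\bar a$ for a bounded $a$, and $y,z$ belong to a common $a$-pattern occurring in $U$.
\end{itemize}
A type is \emph{$B$-reachable} from another if they are joined by a possibly empty chain of $D$-adjacencies, where $D$ ranges over the supersets of $B$.

\begin{definition}[Quasi-Model]
$U$ is \emph{witnessed} if, for all $y\in T$ and $\K_B\alpha\in\Sigma\setminus y$, some type $B$-reachable from $y$ omits $\alpha$.

Given weights $(\lambda_u)_{u\in U}$, let $\lambda(a,Y,z)$ be the total weight of the tiles with type $z$ and $a$-pattern $Y$. For a set $J$ of bounded agents, $U$ is \emph{$J$-balanced} if there are positive rational weights such that
\begin{equation}\label{eq.bal}
t(a)\,\lambda(a,Y,y)\ \ge\ \sum_{z\in Y}\lambda(a,Y,z)\qquad\text{for all $a\in J$, all $a$-patterns $Y$ and all $y\in Y$.}
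\end{equation}
$U$ is a \emph{quasi-model} if it is witnessed and $J$-balanced for the set $J$ of all bounded agents.
\end{definition}

Suppose that $\mathtt{DOM}$, $\mathtt{BND}$ and $\mathtt{CON}$ hold throughout a model $\SC$. Each facet $F$ then has a type $\tp(F)=\{\beta\in\Sigma\mid F\Vdash\beta\}$. If $\chi[F]=\A$ and $a$ is bounded, then all facets containing $F_{\bar a}$ have color $\A$, by maximality. Their types form an $a$-pattern, by $\mathtt{BND}$. So each facet determines a tile. Let $U(\SC)$ be the set of these tiles.

\begin{lemma}\label{lem.extract}
$U(\SC)$ is witnessed. If $\mathtt{DIS}_B$ also holds throughout $\SC$, then $U(\SC)$ is $J$-balanced for the set $J$ of bounded agents outside $B$.
\end{lemma}
\begin{proof}
For a type $y$, let $\gamma_y$ be the conjunction of the members of $y$ and the negations of the members of $\Sigma\setminus y$.

For the first claim it suffices to show that $\tp(G)$ is $B$-reachable from $\tp(F)$ whenever $B\subseteq\chi[F\cap G]$. We use downward induction on $|B|$. We may assume $F\ne G$, so that $B$ is a proper subset of both $\chi[F]$ and $\chi[G]$. If $B\notin\mathbf N$, the two types are $B$-adjacent. If $B\in\mathbf N$, let $\alpha$ be the disjunction of all $\gamma_z$ with $z$ $B$-reachable from $\tp(F)$. By the induction hypothesis, $\alpha\to\K_{B\cup\{c\}}\alpha$ holds throughout $\SC$ for every $c\notin B$. Then $\mathtt{CON}$ gives $F\Vdash\K_B\alpha$, and so $G\Vdash\alpha$.

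For the second claim, write \eqref{eq.bal} as $R\lambda\ge0$. The integer matrix $R$ has a row for each triple $(a,Y,y)$ and a column for each tile in $U(\SC)$. Put
\[
\alpha_{a,Y,y}=\gamma_y\wedge\bigwedge_{z\in Y}\DK_{\bar a}\gamma_z\wedge\K_{\bar a}\bigvee_{z\in Y}\gamma_z .
\]
Let $F$ have tile $u$. Then $\alpha_{a,Y,y}$ holds at $F$ iff $u$ has type $y$ and $a$-pattern $Y$. Also, $\DK_{\bar a}\alpha_{a,Y,y}$ holds at $F$ iff $u$ has a full type and $a$-pattern $Y$. So the entry of $R$ in row $(a,Y,y)$ and column $u$ is
\[
t(a)\,\|\alpha_{a,Y,y}\|_F-\|\DK_{\bar a}\alpha_{a,Y,y}\|_F .
\]
Suppose $R\lambda\ge0$ has no rational solution with all $\lambda_u\ge1$. By Farkas' lemma, there is a row vector $\mu$ of non-negative integers with $\mu R\le0$ and $\mu R\ne0$. Let $\pi$ list each pair $(a,\alpha_{a,Y,y})$ exactly $\mu_{a,Y,y}$ times. A facet with tile $u$ then has charge $(\mu R)_u$. Thus no facet has positive charge, while some facet has negative charge. That facet has color $\A$, since tiles whose type is not full have zero columns. This contradicts $\mathtt{DIS}_B$.
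\end{proof}

We now go from tiles to graphs. An \emph{incidence graph} is a finite bipartite graph whose nodes are \emph{points} and \emph{blocks}. Each point $w$ carries a type $\tp(w)$, and each block carries a color $D\subsetneq\A$. The points adjacent to a block are said to lie in it.

For a set $J$ of bounded agents, a \emph{$J$-system for $U$} is an incidence graph such that:
\begin{itemize}
\item the types of its points are exactly the full types in $T$;
\item all blocks have colors $\bar a$ with $a\in J$, and each point lies in exactly one block of each such color;
\item for $a\in J$, every block of color $\bar a$ has $t(a)$ points, and the sets of types of these blocks are exactly the $a$-patterns occurring in $U$.
\end{itemize}
For $I\subseteq J$, an \emph{$I$-component} is a component of the subgraph formed by all points and the blocks of colors $\bar a$, $a\in I$. The system is \emph{$I$-closed} if the set of types in each $I$-component is closed under $\bar a$-adjacency for all $a\in I$.

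The next lemma is the central step. Merging two $I$-components may split $I'$-components for other sets $I'$, so we first pass to a covering in which such splits do no harm.

\begin{lemma}[Switching]\label{lem.switch}
If $U$ is $J$-balanced, then some $J$-system for $U$ is $I$-closed for all $I\subseteq J$ with $|I|\ge2$.
\end{lemma}
\begin{proof}
\emph{A first system.} Scale the weights to integers divisible by all $t(a)$, $a\in J$, and take $\lambda_u$ points for each tile $u$ of full type. Fix $a\in J$ and an $a$-pattern $Y$ occurring in $U$. The number of points whose tile has $a$-pattern $Y$ is $m\,t(a)$ for some $m\ge1$. By \eqref{eq.bal}, at least $m$ of them have any given type in $Y$. Form $m$ blocks by placing one point of each type of $Y$ in every block, and then filling the blocks to size $t(a)$ with the remaining points. Doing this for all $a$ and $Y$ gives a $J$-system.

\emph{Reduction to one step.} Below, $I$ and $I'$ range over subsets of $J$ of size at least two. A $J$-system in which no two $I$-components share a type is $I$-closed, because each pattern occurring in $U$ is the set of types of some block. Suppose instead that two points $w,w'$ of a $J$-system $\Gamma$ have the same type and lie in different $I$-components. We construct a $J$-system that has fewer $I$-components, and that is $I'$-closed whenever $\Gamma$ is. The lemma follows by repeating this step for each $I$ in turn.

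\emph{The covering.} Let $e_1,\dots,e_k$ be the edges of $\Gamma$, and let $N>2^{k+1}$ be a large prime. Define a covering $\widetilde\Gamma$ with nodes $(x,j)$, where $x$ is a node of $\Gamma$ and $j\in\mathbb Z_N$. If $e_i$ joins the point $v$ to the block $P$, join $(v,j)$ to $(P,j+2^i)$. With types and colors inherited, $\widetilde\Gamma$ is a $J$-system. Along a cycle of $\Gamma$, the second coordinate changes by a signed sum of distinct powers $2^i$, which is non-zero modulo $N$. Hence every connected subgraph of $\Gamma$ that contains a cycle has a connected preimage.

An $I'$-component $X$ of $\Gamma$ has minimum degree at least two. So it contains a cycle, and its preimage $\widetilde X$ is a single $I'$-component. Moreover, $\widetilde X$ has no bridge. If an edge of $X$ lies on a cycle, then so do its lifts. If it is a bridge of $X$, then both of its sides contain cycles. Their preimages are then connected, and are joined by $N$ different lifts of the bridge.

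\emph{The switch.} Pick $a\in I$, and let $e,e'$ be the edges joining $w,w'$ to their blocks of color $\bar a$. The degrees in $\widetilde\Gamma$ do not depend on $N$. So for large $N$ we can choose lifts $\tilde e=\{v,P\}$ and $\tilde e'=\{v',P'\}$ at distance greater than $2k+1$, possibly infinite. Replace these two edges by $\{v,P'\}$ and $\{v',P\}$. The result is a $J$-system, since $\tp(v)=\tp(v')$. The deleted edges were non-bridges in two different $I$-components. These two components therefore merge, and the number of $I$-components drops by one.

\emph{Closure is preserved.} Let $X$ be an $I'$-component of $\Gamma$, and call the components of $\widetilde X-\{\tilde e,\tilde e'\}$ \emph{pieces}. We claim that each piece contains a lift of every node of $X$. This is clear if there is only one piece. Otherwise, since $\widetilde X$ has no bridge, there are exactly two pieces, and both $\tilde e$ and $\tilde e'$ run between them. Each piece then contains a path from an end of $\tilde e$ to an end of $\tilde e'$. On this path there is a node $x$ whose distance in $\widetilde\Gamma$ from $\tilde e$ is $k+1$, and whose distance from $\tilde e'$ thus exceeds $k$. Every node of $X$ is reached from the image of $x$ by a path in $X$ of length at most $k$. The lift of that path starting at $x$ avoids both deleted edges, which proves the claim.

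Every $I'$-component of the new system is a union of pieces. Its set of types is therefore a union of sets of types of $I'$-components of $\Gamma$. So the new system is $I'$-closed if $\Gamma$ is.
\end{proof}

In a simplicial complex, two facets share a face as soon as they share its vertices. To secure this property while staying finite, we use the following result. Given a group generated by elements indexed by the oriented edges of a graph, the \emph{value} of a walk is the product of the generators along it. An edge traversed backwards contributes the inverse of its generator.

\begin{fact}[{\cite[main lemma]{ABO}}]\label{fact.abo}
For every finite connected oriented graph with edge set $E$, there is a finite group $\mathbb G$, generated by a family indexed by $E$, with the following properties.
\begin{itemize}
\item For each $g\in\mathbb G$ there is a least set $\mathrm C(g)\subseteq E$ such that $g$ is a product of generators indexed by $\mathrm C(g)$ and their inverses.
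\item If $g$ is the value of a walk from $u$ to $v$, then it is the value of a possibly empty walk from $u$ to $v$ that uses only edges in $\mathrm C(g)$.
\end{itemize}
\end{fact}

\begin{lemma}[Realization]\label{lem.real}
Every type of a quasi-model is the type of a facet in a finite exact model of shape $\sh$.
\end{lemma}
\begin{proof}
Let $U$ be a quasi-model, and let $y_0\in T$. Take the system given by Lemma \ref{lem.switch} for the set of all bounded agents. Add one point for each type in $T$ that is not full. For each free $D$ and each $\equiv_D$-class of $\{y\in T\mid D\subsetneq\delta(y)\}$, add a block of color $D$ containing all points whose type is in that class. Call the resulting incidence graph $\Gamma$.

Write $\delta(w)$ for $\delta(\tp(w))$. Let $\Gamma_B$ be the subgraph formed by all points and the blocks whose color includes $B$. For $B\subseteq\delta(w)$, let $[w]_B$ be the set of points in the component of $w$ in $\Gamma_B$. We claim:
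\begin{itemize}
\item[(a)] $\tp(v)\equiv_B\tp(w)$ for all $v\in[w]_B$;
\item[(b)] if $\K_B\alpha\in\Sigma\setminus\tp(w)$, then $\alpha\notin\tp(v)$ for some $v\in[w]_B$;
\item[(c)] $[w]_{\delta(w)}=\{w\}$, and $|[w]_{\bar a}|=t(a)$ if $a$ is bounded and $\delta(w)=\A$.
\end{itemize}
Claims (a) and (c) hold by construction: the points $v$ in a block of color $D$ have $\equiv_D$-related types and satisfy $D\subsetneq\delta(v)$.

Consider (b). If $\delta(w)=\A$ and $B=\bar a$ with $a$ bounded, it follows from the definition of a pattern. In the other cases, since $U$ is witnessed, it suffices to show that the set of types in $[w]_B$ is closed under $D$-adjacency for all $D\supseteq B$.

First suppose that $B$ is included in a free set. Then points of the same full type share a block of $\Gamma_B$, and every other type has just one point. Since $D$-adjacent types occur together in some block of color $D$, closure follows.

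Next suppose that $B$ is included in no free set. Then all agents in $I=\A\setminus B$ are bounded, and the only relevant adjacencies are the $\bar a$-adjacencies with $a\in I$. If $\delta(w)\ne\A$ or $I=\emptyset$, then $[w]_B=\{w\}$ and none of them applies. The case $\delta(w)=\A$, $|I|=1$ was treated above. The remaining case is Lemma \ref{lem.switch}. This proves (b).

\emph{The covering.} Restrict $\Gamma$ to a component containing a point of type $y_0$, and orient its edges. Take $\mathbb G$ from Fact \ref{fact.abo}, or the trivial group if there are no edges. Form the covering with nodes $(x,g)$, $g\in\mathbb G$, in which traversing an edge multiplies $g$ on the right by its generator. Let $\widetilde\Gamma$ be a component of this covering. Coverings preserve the neighborhood of each node, and components of $\widetilde\Gamma_B$ map onto components of $\Gamma_B$. So (a)--(c) hold in $\widetilde\Gamma$, to which $[w]_B$ refers from now on. We also have:
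\begin{itemize}
\item[(d)] $[w]_\emptyset$ contains all points, and $[w]_B=\bigcap_{b\in B}[w]_{\{b\}}$ for $\emptyset\ne B\subseteq\delta(w)$.
\end{itemize}
The first part is connectedness, and the inclusion from left to right is clear. Conversely, let $(u,g)$ and $(v,g')$ be connected in $\widetilde\Gamma_{\{b\}}$ for every $b\in B$. Then $g^{-1}g'$ is the value of a walk from $u$ to $v$ in each $\Gamma_{\{b\}}$. So the edges in $\mathrm C(g^{-1}g')$ belong to every $\Gamma_{\{b\}}$, that is, to $\Gamma_B$. Fact \ref{fact.abo} yields a walk from $u$ to $v$ in $\Gamma_B$ with value $g^{-1}g'$. Its lift connects $(u,g)$ to $(v,g')$ in $\widetilde\Gamma_B$.

\emph{The model.} For each point $w$ of $\widetilde\Gamma$, put $F^w=\{(b,[w]_{\{b\}})\mid b\in\delta(w)\}$. Let $\SC$ be the complex generated by these sets. Color $(b,[w]_{\{b\}})$ by $b$, and put it in $\ell(p)$ iff $p_b\in\tp(w)$. This is well defined by (a). By (a) and (d),
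\begin{equation}\label{eq.share}
B\subseteq\chi[F^w\cap F^v]\iff B\subseteq\delta(w)\text{ and }v\in[w]_B .
\end{equation}
By (c), $F^w\subseteq F^v$ implies $w=v$. So $w\mapsto F^w$ is a bijection onto the facets of $\SC$.

The colors of the facets are in $\mathbf D$. A face of color $\bar a$, with $a$ bounded, is either a facet or lies in exactly $t(a)$ facets, by (c) and \eqref{eq.share}. If $B\in\mathbf N$, then no block has color $B$. So two points in a common block of $\widetilde\Gamma_B$ give facets that share a face whose color strictly includes $B$. By \eqref{eq.share}, every face of color $B$ therefore has a connected link. Thus $\SC$ is a finite exact model of shape $\sh$.

\emph{Truth.} We show by induction on $\beta\in\Sigma$ that $F^w\Vdash\beta$ iff $\beta\in\tp(w)$. Only $\beta=\K_B\alpha$ needs comment. If $B\not\subseteq\delta(w)$, both sides hold. Otherwise, if $\K_B\alpha\in\tp(w)$, then by (a) all types in $[w]_B$ contain $\K_B\alpha$, and hence $\alpha$. If $\K_B\alpha\notin\tp(w)$, then by (b) one of them omits $\alpha$. In both cases \eqref{eq.share} and the induction hypothesis finish the step. In particular, some facet has type $y_0$.
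\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.comp}(ii)]
Soundness is Proposition \ref{prop.sound}. Let $\phi$ be $\LEL_\sh^{\mathrm{fin}}$-consistent. By Lemma \ref{lem.start}, we have $\SC,F,\sigma\Vdash\phi$ for a model $\SC$ throughout which the new axioms hold. Let $\alpha$ be a basic sentence equivalent to $\lr{\vec x:=\sigma(\vec x)}\phi$, where $\vec x$ lists $FV(\phi)$, and choose $\Sigma$ containing $\alpha$. By Lemma \ref{lem.extract}, $U(\SC)$ is a quasi-model, and one of its types contains $\alpha$. By Lemma \ref{lem.real}, $\alpha$ is satisfiable in a finite exact model of shape $\sh$, and hence so is $\phi$.
\end{proof}

\subsection{Proof of Theorem \ref{thm.dec}}
\begin{proof}
By Lemma \ref{lem.basic} we may take the input $\alpha$ to be basic, with $|\Sigma|$ linear in the length of the original input. By Proposition \ref{prop.sound} and Lemmas \ref{lem.extract} and \ref{lem.real}, $\alpha$ has a finite model of shape $\sh$ iff it belongs to a type of some quasi-model.

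Since $\A$ and $\sh$ are fixed, there are $2^{O(|\Sigma|)}$ tiles. Start with all of them, and repeatedly delete a tile $u$ if, relative to the current set, one of the following holds:
\begin{itemize}
\item its type lacks a required witness;
\item the inequalities \eqref{eq.bal}, for all bounded agents, have no non-negative solution with $\lambda_u\ge1$.
\end{itemize}
No tile of a quasi-model is ever deleted, since its chains remain available and its weights can be extended by zeros. The final set is witnessed. It is also balanced, as we see by adding up the solutions found for its tiles. So it is the largest quasi-model. There are exponentially many tests, each a reachability problem or a linear program of exponential size. The total time is therefore exponential.
\end{proof}

\subsection{Proof of Theorem \ref{thm.plane}}
\begin{proof}
A model that triangulates a connected surface has shape $\psm$, and each of its vertices lies in finitely many facets. So the system is sound by Proposition \ref{prop.sound}.

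For completeness, start from a consistent formula and choose $\alpha$ and $\Sigma$ as before. Lemmas \ref{lem.start} and \ref{lem.extract} give a set $U$ of tiles that is witnessed, is $\bar a$-balanced for each agent $a$, and has a type $y_0$ containing $\alpha$. We show that any type $y_0$ of such a set is realized in a triangulation of $\mathbb R^2$. Note that all types are full and there are no free sets.

Let $\A=\{a,b,c\}$. Define a directed graph $\Delta_a$ on $T\times\{b,c\}$. It has an arrow $(y,b)\to(z,c)$ if $\{y,z\}$ is a $b$-pattern occurring in $U$, and an arrow $(y,c)\to(z,b)$ if $\{y,z\}$ is a $c$-pattern occurring in $U$. Here $y=z$ is allowed. The $\{b,c\}$-system given by Lemma \ref{lem.switch} is a disjoint union of cycles. Reading these cycles in both directions shows that every arrow of $\Delta_a$ lies on a closed walk. It also shows that every node with type $y$ lies on a closed walk visiting all types $\{a\}$-reachable from $y$. Consequently:
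\begin{itemize}
\item[($*$)] every walk in $\Delta_a$ can be prolonged to an arbitrarily long closed walk that visits all types $\{a\}$-reachable from its first type.
\end{itemize}

We build an increasing sequence of chromatic triangulated discs whose triangles carry types. Whenever two triangles share an edge of color $\bar e$, their types will form an $e$-pattern occurring in $U$. Start with one triangle of type $y_0$.

At each stage, take an oldest boundary vertex $v$, say of color $a$. The triangles at $v$ form a fan $F_1,\dots,F_k$ between its two boundary edges. Associate with $F_i$ the node $(y_i,e_i)$, where $y_i$ is its type and $\bar e_i$ is the color of the edge through which we leave $F_i$ when turning around $v$. These nodes form a walk in $\Delta_a$. Prolong it by ($*$) to a closed walk of length $m\ge k+2$. Close the fan with $m-k$ new triangles and $m-k-1$ new vertices, assigning types according to this walk. The colors fit because $m$ is even. The result is a disc with $v$ in its interior.

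Every vertex eventually becomes interior. So the union is a non-compact simply connected surface, and is homeomorphic to $\mathbb R^2$. For a triangle $F$, let $[F]_B$ be the set of triangles containing $F_B$. Any two of them are connected across edges containing $F_B$, so property (a) from the proof of Lemma \ref{lem.real} holds.

Property (b) holds for $|B|=2$ by the definition of a pattern. For the other $B$, it suffices that $[F]_B$ contains all types $B$-reachable from the type of $F$. This is trivial for $B=\A$, and follows from ($*$) for $|B|=1$. Every adjacency is a step of $\{a\}$-reachability for some $a$, so it follows for $B=\emptyset$ too. The definition of $\ell$ and the truth argument are now those of Lemma \ref{lem.real}.

Thus $\alpha$ is satisfiable on $\mathbb R^2$ iff a set $U$ as above exists. The algorithm for Theorem \ref{thm.dec} decides this, if we run its second test separately for each of the three sets $\bar a$.
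\end{proof}

\subsection{Proof of Theorem \ref{thm.neg}}
There is a finitely presented torsion-free group $\mathbb H$ with an undecidable word problem \cite{CM}. Fix a finite connected complex $Q$ with a vertex $*$ and $\pi_1(Q,*)=\mathbb H$. A \emph{loop} is a sequence $w=(q_0,\dots,q_{m-1})$ of vertices of $Q$, with $m\ge3$ and $q_0=q_{m-1}=*$, in which consecutive vertices are equal or adjacent. The set of null-homotopic loops is recursively enumerable and undecidable. So the set of the remaining loops is not recursively enumerable.

For a finite complex $L$, let $\rho(L)$ be the sum, over its components, of the least number of generators of their fundamental groups.

\begin{lemma}\label{lem.theta}
Given $B\subseteq\A$, $r\ge1$ and a loop $w$, we can compute a sentence $\theta=\theta(B,r,w)$ that implies $\E_B$ and has the following properties.
\begin{itemize}
\item[(i)] If $F\Vdash\theta$, and the link $L$ of $F_B$ is finite with $\rho(L)<r$, then $w$ is null-homotopic.
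\item[(ii)] Suppose that $w$ is null-homotopic, and that $B=\emptyset$ or $r=1$. Then every polyhedron $M$ of dimension $d$, with $|B|+2\le d<n$, is triangulated by a model in which $\theta$ is satisfied.
\end{itemize}
\end{lemma}
\begin{proof}
Let $Q_r$ be the wedge of $r$ copies of $Q$ at $*$, and let $q_i^j$ be the $j$-th copy of $q_i$. The group $\pi_1(Q_r)$ is the free product of $r$ copies of $\mathbb H$. We use one predicate, called a \emph{label}, for each vertex of $Q_r$. We also use predicates $s^{j,k}$, called \emph{marks}, for $1\le j\le r$ and $0\le k<2m$, with $k+1$ read modulo $2m$. The sentence $\theta$ is the conjunction of $\E_B$ with three statements about the link $L$ of the current face of color $B$:
\begin{itemize}
\item[(1)] each vertex has exactly one label, and the labels on each face form a face of $Q_r$;
\item[(2)] each vertex marked $s^{j,k}$ has label $q^j_{\lfloor k/2\rfloor}$ and has a neighbor marked $s^{j,k+1}$;
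\item[(3)] for each $j$, some vertex is marked $s^{j,0}$.
\end{itemize}
The requirement on neighbors is expressed by
\[
\K_B\bigwedge_{a\notin B}\Bigl(s_a^{j,k}\to\DK_{B\cup\{a\}}\bigvee_{b\notin B\cup\{a\}}s_b^{j,k+1}\Bigr).
\]
The other requirements are expressed by applying $\K_B$ or $\DK_B$ to Boolean combinations of sentences $\E_a$ and $p_a$.

(i) By (1), the labels define a simplicial map $f:L\to Q_r$. Fix $j$ and follow the marks from a vertex given by (3). Since $L$ is finite, some vertex recurs at two times divisible by $2m$. This gives a closed walk in $L$ whose image is homotopic to a positive power of the $j$-th copy of $w$.

Suppose that $w$ is not null-homotopic. Then these powers are non-trivial, since $\mathbb H$ is torsion-free. Let a component $L'$ of $L$ contain $r'$ of the $r$ walks. The image of $\pi_1(L')$ then has non-trivial intersection with conjugates of $r'$ different free factors. By the Kurosh subgroup theorem, this image is a free product of at least $r'$ non-trivial groups. By Grushko's theorem, it needs at least $r'$ generators (see \cite{LS} for both theorems). Summing over the components gives $\rho(L)\ge r$, a contradiction.

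(ii) By relative simplicial approximation \cite{Zee}, there is a triangulated disc $\Omega$ with boundary cycle $v_0,\dots,v_{m-1}$, and a simplicial map $f:\Omega\to Q$ with $f(v_i)=q_i$. Order the vertices of $\Omega$ linearly, beginning with $v_0<\dots<v_{m-1}$. Fix a set $\A_0\supseteq B$ of $d+1$ agents, and put $e=d-|B|\ge2$.

The product of $\Omega$ with an $(e-1)$-simplex is a cell complex and a PL $(e+1)$-ball. Let $Z$ be the barycentric subdivision of its boundary, a PL $e$-sphere. The vertices of $Z$ are the boundary cells $S\times S'$, and its faces are the chains of such cells. Color each cell according to its dimension, using the $e+1$ agents in $\A_0\setminus B$. Give $S\times S'$ the label $f(\min S)$. Along a chain, all the vertices $\min S$ belong to the largest $S$. So this labeling is a simplicial map $Z\to Q$.

Fix a vertex $o$ of the $(e-1)$-simplex. The circle $\partial\Omega\times\{o\}$ is a cycle of length $2m$ in $Z$, with labels $q_0,q_0,q_1,q_1,\dots,q_{m-1},q_{m-1}$. For the last label we use $q_{m-1}=q_0$. Let $Z_j$ be a copy of $Z$ with labels in the $j$-th copy of $Q$, and with the marks $s^{j,0},\dots,s^{j,2m-1}$ along this cycle. Any facet of $Z_j$ containing the vertex $\{v_0\}\times\{o\}$ has all its labels equal to $*$.

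Take a barycentric subdivision of a triangulation of $M$, colored by dimension with the agents in $\A_0$. We can \emph{insert} any PL $d$-sphere colored by $\A_0$ into it. To do so, delete one $d$-dimensional facet from each complex, and identify the boundaries of these facets according to colors. The result is a chromatic simplicial complex. It still triangulates $M$, because a PL sphere minus an open facet is a ball \cite[Corollary 3.13]{RS}.

If $B=\emptyset$, choose the subdivision to have at least $r$ facets of dimension $d$, and label all its vertices by $*$. Insert $Z_1,\dots,Z_r$ into different facets, each along a facet labeled entirely by $*$. Identified vertices keep all their marks. Then (1)--(3) hold in the whole complex.

If $B\ne\emptyset$ and $r=1$, join $Z_1$ with a $0$-sphere $\{b^+,b^-\}$ of color $b$ for each $b\in B$. Insert the resulting PL $d$-sphere along a facet containing all the $b^-$. The face $\{b^+\mid b\in B\}$ then has link $Z_1$. So $\theta$ holds at every facet containing this face.
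\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.neg}]
(i) Let $M$ be a compact polyhedron of dimension $d\ge2$. All its triangulations are finite and have the same value of $\rho$. Choose $r$ above this value. By Lemma \ref{lem.theta}, $\neg\theta(\emptyset,r,w)$ belongs to the logic of $M$ iff $w$ is not null-homotopic. So this logic is not recursively enumerable.

Now let $d\le1$. Distinguish the branch points, end points and isolated points of $M$, and one point on each component that is a circle. Up to homeomorphism, every triangulation has these points as vertices, and their complement consists of finitely many open arcs. Given a sentence, encode a model by a word that lists colors and relevant predicates, first for the distinguished vertices and then for the inner vertices of each arc, with separators. Adjacency is first-order definable in this word. So are the conditions that the word encodes a properly colored simple graph, and that the sentence is satisfied in it. First-order satisfiability over finite words is decidable \cite{Buc}. Validity of an open formula reduces to that of finitely many sentences.

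(ii) In a triangulated $d$-manifold, the link of a face with $d-2$ vertices is a finite homology $2$-manifold with the homology of $S^2$ \cite[\S63]{Mun}, and hence is a $2$-sphere. So $\rho=0$ for all such links. Fix $B$ with $|B|=d-2$. By Lemma \ref{lem.theta}, $\neg\theta(B,1,w)$ belongs to the logic of the class iff $w$ is not null-homotopic.
\end{proof}

\subsection{Proof of Proposition \ref{prop.limit}}
\begin{proof}
(i) These models have $\rho=0$ and include all models that triangulate $S^2$. So Lemma \ref{lem.theta} applies with $B=\emptyset$ and $r=1$.

(ii) It is undecidable whether a finite set of Wang tiles has a doubly periodic tiling \cite{GK}. The sets that have one are recursively enumerable, so the others are not.

Let $\Theta$ be the triangulation of the plane with vertex set $\mathbb Z^2$ and triangles
\[
\{v,\ v+(1,0),\ v+(1,1)\}\quad\text{and}\quad\{v,\ v+(0,1),\ v+(1,1)\}.
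\]
Color $(i,j)$ by $i+j$ modulo $3$. The quotient $\Theta_0=\Theta/(3\mathbb Z)^2$ is a chromatic triangulated torus. Using one predicate for each vertex of $\Theta_0$, a sentence can express the following:
\begin{itemize}
\item these predicates define a color-preserving simplicial map $f$ to $\Theta_0$ that sends facets to triangles;
\item for every vertex or edge $S$, each triangle containing $f(S)$ is the image of a facet containing $S$.
\end{itemize}
Suppose this sentence holds and each vertex $v$ lies in at most six facets. Then $f$ maps these facets bijectively onto the six triangles at $f(v)$. By the condition on edges, they form a hexagon around $v$. So $f$ is a covering map. Each component of a finite such model is therefore a quotient of $\Theta$ by a subgroup of finite index in $(3\mathbb Z)^2$.

The image of an edge under $f$ determines its direction. So we can add a conjunct saying that each vertex carries exactly one tile from a given Wang set, and that the tiles match along edges of directions $(1,0)$ and $(0,1)$. A model of the resulting sentence in our class lifts to a doubly periodic tiling. Conversely, a doubly periodic tiling gives such a model on $\Theta/(3k\mathbb Z)^2$ for a suitable $k$. The negation of the sentence is thus valid on the class iff the tile set has no doubly periodic tiling.
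\end{proof}

\end{document}
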